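# The Bit Complexity of Federated Linear Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits $M$ agents must exchange with a server in order to learn a $d$-dimensional linear contextual bandit as well as a centralized learner. For fixed or i.i.d. action sets the known answer is of order $Md$, while the best known protocol for adversarial action sets sends $\tilde O(M^{1.5}d^3)$ numbers. We show that the answer for adversarial action sets is $\tilde\Theta(Md^2)$. This holds for action sets of polynomial size, and for arbitrary action sets once $M$ exceeds $d$ by a polylogarithmic factor. The upper bound is attained by an asynchronous algorithm that never transmits a matrix. The lower bound applies to all interactive protocols and shows that the transition is abrupt: with two actions and a budget smaller by a polylogarithmic factor, the regret is $\tilde\Omega(\sqrt{MdT})$, as if the agents did not communicate at all.

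## 1 Introduction

Cooperative learning in linear contextual bandits has become a standard model for sequential decisions made on decentralized data. There are $M$ agents, each linked to a server. In round $t$, one agent $m_t$ observes an action set $D_t\subset\mathbb R^d$, plays $x_t\in D_t$, and receives

$$y_t=\langle x_t,\theta_*\rangle+\eta_t, \tag{1}$$

where $\theta_*$ is unknown and common to all agents. The group's performance is measured by the regret

$$\sum_{t=1}^T\Big(\max_{x\in D_t}\langle x,\theta_*\rangle-\langle x_t,\theta_*\rangle\Big). \tag{2}$$

Suppose that $|D_t|\le K$, and write $\kappa=\min\{\log_2K,d\}$. A learner that sees all the data has minimax regret $\tilde\Theta(\sqrt{\kappa dT})$ (Chu et al., 2011; Li et al., 2019). Agents that learn in isolation lose a further factor $\sqrt M$. Our goal is to find the number of bits needed to remove this factor when the action sets are arbitrary.

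### 1.1 Contributions and Informal Statements of Results

With i.i.d. action sets, communication of order $Md$ is necessary and sufficient up to logarithms (Amani et al., 2023). With adversarial action sets, the standard protocols transmit a $d\times d$ Gram matrix whenever a determinant has grown enough. This costs $\tilde O(M^{1.5}d^3)$ numbers if the server can contact everyone (Wang et al., 2020), and $\tilde O(M^2d^3)$ if it can talk only to the active agent (He et al., 2022; Fan et al., 2023). To our knowledge, no lower bound of higher order than $Md$ was known. In particular, it was open whether adversarial contexts need more communication than stochastic ones.

#### 1.1.1 Contributions

We make two contributions. (i) We give an asynchronous algorithm with near-optimal regret that uses $\tilde O(Md^2)$ bits. (ii) We prove a matching lower bound, which separates adversarial from stochastic contexts by a factor $d$.

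#### 1.1.2 Informal statements of our main results

**(1) Centralized regret without transmitting matrices.** Our algorithm has regret $\tilde O(\sqrt{\kappa dT}+Md)$ and sends $\tilde O(Md^2)$ bits.

**(2) Fewer bits give no benefit.** For $T\ge Md^8$, any protocol that sends at most $Md^2/\mathrm{polylog}(T)$ bits has regret $\tilde\Omega(\sqrt{MdT})$, already with two actions per round. More generally, centralized regret requires $\tilde\Omega(Md^2\min\{1,M/\kappa\})$ bits once $M$ is at least polylogarithmic.

### 1.2 Related Works

Wang et al. (2020) introduced the determinant-triggered protocol DisLinUCB, building on the rare updates of Abbasi-Yadkori et al. (2011). Li and Wang (2022) and He et al. (2022) developed asynchronous versions. Fan et al. (2023), whose algorithm is the closest to ours, combined these with the layered elimination of Auer (2002) and Chu et al. (2011). Salgia and Zhao (2023) count bits for a fixed action set, and Yang et al. (2026) shorten uploads with low-rank sketches.

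Our estimator is an online Newton step (Hazan et al., 2007) whose metric is built by online row sampling (Cohen et al., 2016). Calandriello et al. (2017) used this combination to bound cumulative loss. We need accuracy in every individual direction, which requires a different analysis. That analysis pays for jumps of the metric with the contraction accumulated between jumps. This is the average dwell-time principle of Hespanha and Morse (1999), which Chekan and Langbort (2024) apply to determinant-counted updates.

The lower bound uses the discrepancy of the inner product (Chor and Goldreich, 1988) and a chain-rule argument from information complexity (Bar-Yossef et al., 2004). It does not follow from the cost of one approximate least-squares solve, which is only $\tilde O(Md+d^2)$ (Ghadiri et al., 2024). Appendix A gives a quantitative comparison.

Section 2 defines the model. Section 3 presents the algorithm and its guarantees, Section 4 presents the lower bound, and Section 5 concludes. The proofs are in the appendices.

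## 2 Problem Statement and Preliminaries

**Notation.** We write $\|x\|_V^2=x^\top Vx$. Entropy and mutual information are measured in bits. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

### 2.1 Problem Statement

**Assumption 1.**

1. $\|\theta_*\|\le1$, and each $D_t$ is a nonempty compact subset of the unit ball with at most $K\in[2,\infty]$ elements.
2. The parameter $\theta_*$ and the sequence $(m_t,D_t)_{t\le T}$ are arbitrary but fixed before the run.
3. The $\eta_t$ are independent, centered and $1$-sub-Gaussian.
4. $M,d,K,T$ are known, and $T\ge\max\{Md,4\}$.

**Definition 1 (protocol).** Each round has two communication stages, one after $D_t$ is revealed and one after $y_t$ is received. At the start of a stage, any agent may send a message to the server. The server then repeatedly picks an agent and sends it a message, to which that agent may reply. Messages are nonempty bit strings. A party acts on its own observations, the time-stamped messages on its links, and a random string shared by everyone.

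A protocol is *asynchronous* if only agent $m_t$ and the server communicate in round $t$, after the action and on the agent's initiative.

For a protocol $\mathcal A$, let $R(\mathcal A)$ be the supremum over instances of the expected regret. Let $B(\mathcal A)$ be the supremum of the expected number of bits sent on all links, in both directions.

### 2.2 Preliminaries

**Rounding.** Let $\rho=1/(4T)$. For a vector or scalar $v$, let $\bar v$ be obtained by rounding each coordinate toward zero to a multiple of $\rho/d$. Then $\|\bar v\|\le\|v\|$ and $\|v-\bar v\|\le\rho$. Each $D_t$ has at most $K_*=\min\{K,(9dT)^d\}$ distinct rounded actions. Transmitted numbers are clipped to words of $c_0\log T$ bits, where $c_0$ is a sufficiently large absolute constant.

**Layered elimination.** There are $L=\lceil\log_2T\rceil$ layers. Layer $\ell$ estimates rewards to accuracy $\varepsilon_\ell=2^{-\ell}\ge2\rho$. Each layer has its own data and communicates separately.

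## 3 Sampled Asynchronous Newton Elimination (SANE) Algorithm

In each layer, the server keeps a vector $\theta$ and a matrix $V$, initially $0$ and $\lambda I$. The matrix is represented by a list of *rows* $(\bar x,q)$, each contributing $\bar x\bar x^\top/q$. Each agent keeps a possibly outdated copy $(V^m,\bar\theta^m)$, with the same initial values, and a buffer of unsent samples. Set

$$p=\lceil4\log_2(2T)\rceil,\quad \delta=\frac1{2p},\quad \lambda=8p,\quad \alpha=\frac1{M+\lambda},$$

$$\beta=\sqrt8\Big(\sqrt\lambda+1+\sqrt{2\log(8K_*T^4)}\Big).$$

**Algorithm 1 (SANE), round $t$ at agent $m=m_t$.** Set $D=D_t$. For $\ell=1,\dots,L$, use the variables of layer $\ell$ as follows.

1. If some $x\in D$ has $\beta\|\bar x\|_{(V^m)^{-1}}>\varepsilon_\ell$, play such an $x$, chosen by a fixed rule from these candidates. Add $(\bar x,y_t)$ to the buffer. If now $\sum_{s\in\text{buffer}}\|\bar x_s\|^2_{(V^m)^{-1}}\ge\alpha$, run *Exchange*. End the round.
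2. Otherwise, delete from $D$ every $x$ with $\langle\bar x,\bar\theta^m\rangle<\max_{x'\in D}\langle\bar x',\bar\theta^m\rangle-4\varepsilon_\ell$.

If all layers are passed, play any $x\in D$ and discard the reward.

**Exchange (within one layer).**

1. The agent contacts the server, which sends $\bar\theta$ and the rows that the agent lacks. The agent now knows $V$.
2. The agent sends $g=\sum_{s\in\text{buffer}}\bar x_s\,\overline{(y_s-\langle\bar x_s,\bar\theta\rangle)}$.
3. Let $q_s$ be the smallest integer power of two that is at least $\|\bar x_s\|^2_{V^{-1}}/\delta$. The agent selects at most one buffered sample, choosing $s$ with probability $q_s$, and sends the row $(\bar x_s,q_s)$.
4. The server sets $\theta\leftarrow\theta+V^{-1}g$, then adds the new row to $V$ if there is one, and returns $\bar\theta$. The agent stores the new $(V,\bar\theta)$ and empties its buffer.

Step 3 is well defined. Since $V\succeq V^m\succeq\lambda I$, the buffer satisfies

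$$\sum_s\|\bar x_s\|^2_{V^{-1}}\le\alpha+1/\lambda\le\delta/2, \tag{3}$$

and therefore $\sum_sq_s\le1$.

### 3.1 Stability Analysis of SANE Algorithm

Fix a layer. Let $(V_j,\theta_j)$ be the server's state after $j$ exchanges, and let $A_j=\sum_s\bar x_s\bar x_s^\top$ be the Gram matrix of the $j$-th buffer. The error $\theta_j-\theta_*$ follows a time-varying linear system. Its sensitivity to noise is described by $C_0=I/\lambda$ and

$$C_j=(I-V_{j-1}^{-1}A_j)\,C_{j-1}\,(I-V_{j-1}^{-1}A_j)^\top+V_{j-1}^{-1}A_jV_{j-1}^{-1}. \tag{4}$$

Each Newton step contracts the error in the current metric, while each new row can enlarge its squared norm by a factor $1+\delta$. Multiplying these factors would give a bound exponential in $d$. The following theorem shows that the total amplification is a constant.

**Theorem 1.** With probability at least $1-1/T$, we have $C_j\preceq8V_j^{-1}$ for every layer and every $j$.

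**Proposition 2.** With probability at least $1-3/T$, no transmitted number is clipped, and

$$|\langle\bar x,\theta_j-\theta_*\rangle|\le\beta\|\bar x\|_{V_j^{-1}} \tag{5}$$

for every layer, every $j$, and every $x\in\bigcup_tD_t$.

### 3.2 Regret and Communication Analysis of SANE Algorithm

**Theorem 3.** Under Assumption 1, SANE is asynchronous and satisfies

$$R(\mathrm{SANE})=O\Big(\sqrt{dT\log T\,\log(K_*T)}+Md\log^2T\Big),\qquad B(\mathrm{SANE})=O(Md^2\log^4T).$$

Since $\log(K_*T)=O(\kappa\log T)$, the leading regret term is $\tilde O(\sqrt{dT})$ for polynomially many actions and $\tilde O(d\sqrt T)$ in general. The communication improves on the asynchronous protocols cited above by a factor $Md$, and on DisLinUCB by a factor $\sqrt M\,d$, up to logarithms.

## 4 Lower Bound: Fewer Bits Give No Benefit

**Theorem 4.** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $T\ge Md^8$, and let $r$ be an integer with $1\le r\le\min\{\log_2K,\ cd/\log d\}$. For every protocol $\mathcal A$,

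$$B(\mathcal A)\le\frac{cMd^2}{r\log^3d\,\log T}\quad\Longrightarrow\quad R(\mathcal A)\ge\frac{c\sqrt{rMdT}}{\log^4d}.$$

This holds even with a known round-robin schedule and standard Gaussian noise.

The difficulty is that $\theta_*$ can be described in $\tilde O(d)$ bits, so a server that knew it could inform every agent cheaply. Our instance takes $\theta_*$ proportional to $(Gb,b,d)$, for a random binary matrix $G$ and a random binary vector $b$. The bit $b_i$ affects no observation before phase $i$. In phase $i$, an agent receives a fresh vector $u$ and needs the value of $\sum_{l\le i}b_l\langle u,G_l\rangle$.

Because $b_i$ cannot be anticipated, the protocol must succeed for both of its values. Subtracting the two answers gives $\langle u,G_i\rangle$. Each of the $M$ links must therefore solve $\tilde\Omega(d/r)$ inner-product problems of dimension $\Omega(d)$.

**Corollary 5.** Fix $a\ge3$. Let $d$ be sufficiently large, $T\ge M^2d^8$, and $M\ge\log^{2a+11}T$. Let $B_*$ be the infimum of $B(\mathcal A)$ over protocols with $R(\mathcal A)\le\sqrt{\kappa dT}\log^aT$. Then

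$$\tilde\Omega\big(Md^2\min\{1,M/\kappa\}\big)\le B_*\le\tilde O(Md^2).$$

In particular, $B_*=\tilde\Theta(Md^2)$ if $K\le\mathrm{poly}(T)$ or if $M\ge d$. The same holds when only asynchronous protocols are allowed.

Some lower limit on $M$ is unavoidable here, because isolated agents already meet the regret target when $\sqrt M$ is a small enough power of $\log T$.

## 5 Discussion and Conclusion

Adversarial contexts raise the cost of cooperation from about $d$ bits per agent to about $d^2$. Polling idle agents and communicating before each action do not lower this cost by more than logarithmic factors. With two actions, a budget below the threshold leaves essentially the whole factor $\sqrt M$ in the regret.

Several cases remain open. When $M\ll\kappa$, which requires very large action sets, our bounds differ by a factor $\kappa/M$. The upper bound assumes that action sets and arrivals do not react to past rewards. The lower bound concerns point-to-point links and a polynomially long horizon, whose exponent we have not optimized.

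## Appendix A. Discussion of Related Works

The table omits logarithmic factors and lower-order regret terms. It counts a transmitted matrix as $d^2$ numbers, and $T$ is the total number of rounds over all agents.

| Work | Action sets | Asynchronous | Regret | Communication |
|---|---|---|---|---|
| Wang et al. (2020) | fixed | no | $d\sqrt T$ | $Md$ numbers |
| Amani et al. (2023) | i.i.d., finite | no | $\sqrt{dT}$ | $Md$ numbers |
| Wang et al. (2020) | adversarial | no | $d\sqrt T$ | $M^{1.5}d^3$ numbers |
| He et al. (2022) | adversarial | yes | $d\sqrt T$ | $M^2d^3$ numbers |
| Fan et al. (2023) | adversarial, finite | yes | $\sqrt{dT}$ | $M^2d^3$ numbers |
| Theorem 3 | adversarial | yes | $\sqrt{\kappa dT}$ | $Md^2$ bits |
| Theorem 4 | adversarial, $K=2$ | any protocol | below $\sqrt{MdT}$ | at least $Md^2$ bits |

## Appendix B. Helpful Lemmas

**Lemma 6.** Let $X,Y\succeq0$, and let $p\ge1$ be an integer.

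(a) $\operatorname{tr}\big((XY)^p\big)\le\operatorname{tr}(X^pY^p)$.

(b) $\operatorname{tr}X^p\ge\operatorname{tr}Y^p+p\operatorname{tr}\big(Y^{p-1}(X-Y)\big)$.

Part (a) is the inequality of Lieb and Thirring (1976). Part (b) is the convexity of $X\mapsto\operatorname{tr}X^p$.

**Lemma 7.** Let $g$ be uniform on $\{0,1\}^n$ and determined by a random variable $X$. Let $u$ be uniform on $\{0,1\}^n$ and independent of $(X,Z)$. For each value of $Z$, take at most $2^{1+n/8}$ disjoint product sets in the space of pairs $(X,u)$, each labeled by a bit. The probability that $(X,u)$ lies in one of these sets and that its label equals $\langle u,g\rangle\bmod2$ is at most

$$\frac12+2^{-n/8}+\frac{2(I(g;Z)+1)}n.$$

*Proof.* Let $\psi=\log_2(2^nP(g\mid Z))$, so that $E\psi=I(g;Z)$. The negative part of $\psi$ has mean at most $\max_{0<y\le1}y\log_2(1/y)<1$. By Markov's inequality, $P(\psi>n/2)\le2(I(g;Z)+1)/n$.

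Fix $Z=z$ and one of the product sets $\mathcal X\times\mathcal U$. Put
$$\varphi(v)=P(g=v,\ X\in\mathcal X,\ \psi\le n/2\mid Z=z).$$
Then $\varphi\le2^{-n/2}$ and $\sum_v\varphi(v)\le1$, so $\|\varphi\|_2\le2^{-n/4}$. The matrix with entries $(-1)^{\langle u,v\rangle}$ has operator norm $2^{n/2}$. Hence

$$\Big|2^{-n}\sum_{u\in\mathcal U}\sum_v\varphi(v)(-1)^{\langle u,v\rangle}\Big|\le2^{-n/4}.$$

Sum over the product sets. Within the event $\psi\le n/2$, the probabilities of a correct and an incorrect label differ by at most $2^{1-n/8}$. Their sum is at most one, which gives the claim. ∎

## Appendix C. Stability Analysis of SANE Algorithm

### C.1 Proof of Theorem 1

Fix a layer and let $\Phi_j=\operatorname{tr}\big((C_jV_j)^p\big)$, so that $\Phi_0=d$. After the last exchange, extend the sequences to $j=T$ by setting $A_j=0$.

Condition on everything that precedes the selection of a row in exchange $j$. With $V=V_{j-1}$, define

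$$A=V^{-1/2}A_jV^{-1/2},\qquad U=V^{-1/2}(V_j-V)V^{-1/2},$$

$$C=V^{1/2}C_{j-1}V^{1/2},\qquad Y=V^{1/2}C_jV^{1/2}=(I-A)C(I-A)+A.$$

Only $U$ is random. The sampling rule gives $EU=A$ and $0\preceq U\preceq\delta I$, and (3) gives $\operatorname{tr}A\le\delta/2$.

*Growth caused by the new row.* Since $p\delta=1/2$, convexity gives $(1+y)^p\le1+\frac32py$ on $[0,\delta]$. By Lemma 6(a),

$$E\Phi_j=E\operatorname{tr}\big((Y(I+U))^p\big)\le E\operatorname{tr}\big(Y^p(I+U)^p\big)\le\operatorname{tr}Y^p+\tfrac32p\operatorname{tr}(Y^pA). \tag{6}$$

*Contraction caused by the Newton step.* Write $(I-A)^{-1}=I+F$, where $F\succeq A$. Solving the definition of $Y$ for $C$ gives

$$C-Y=FY+YF+FYF-A(I-A)^{-2}.$$

Here $FYF\succeq0$ and $A(I-A)^{-2}\preceq2A$. Lemma 6(b) therefore yields

$$\Phi_{j-1}=\operatorname{tr}C^p\ge\operatorname{tr}Y^p+2p\operatorname{tr}(Y^pA)-2p\operatorname{tr}(Y^{p-1}A). \tag{7}$$

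Combining (6) and (7),

$$E\Phi_j\le\Phi_{j-1}+p\operatorname{tr}\Big(\big(2Y^{p-1}-\tfrac12Y^p\big)A\Big).$$

The function $2y^{p-1}-y^p/2$ is nonpositive for $y\ge4$ and at most $4^p$ on $[0,4]$. Also $p\operatorname{tr}A\le1$. So the last term is at most $4^p$.

Unconditionally, then, $E\Phi_j\le d+4^pT\le2T\,4^p$. If $C_j\preceq8V_j^{-1}$ fails, then $\Phi_j>8^p$, which has probability at most $2T\,2^{-p}\le(2T)^{-3}$. A union bound over at most $T$ exchanges and $T$ layers completes the proof. ∎

### C.2 Proof of Proposition 2

For each layer, draw in advance an independent copy of the whole noise sequence. When round $t$ is buffered in layer $\ell$, use the $t$-th variable of copy $\ell$. The layer is chosen before the reward is seen, so the law of the run is unchanged.

Call the buffered actions, the exchange times and the rows of a layer its *design*. The set $D$ that reaches layer $\ell$ depends only on lower layers. The exploration test, the exchange trigger and the row sampling of layer $\ell$ use none of its rewards. Thus the design of layer $\ell$ is a function of the sampling coins and the noise copies of lower layers. Given these, the noises buffered in layer $\ell$ are independent and $1$-sub-Gaussian.

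Consider the recursion for $\theta_j$ on this design without clipping, and let $e_j=\theta_j-\theta_*$. Accounting for the rounding of the action, of $\theta_{j-1}$ and of the residual, we get

$$e_j=(I-V_{j-1}^{-1}A_j)e_{j-1}+V_{j-1}^{-1}\sum_{s\in\text{buffer }j}\bar x_s(\eta_s+\nu_s),\qquad|\nu_s|\le3\rho.$$

Unrolling this recursion gives, for a fixed vector $x$,

$$\langle x,e_j\rangle=\langle c_{\rm init},\sqrt\lambda\,\theta_*\rangle+\sum_sc_s(\eta_s+\nu_s).$$

The coefficients depend only on the design. By (4), they satisfy $\|c_{\rm init}\|^2+\sum_sc_s^2=x^\top C_jx$.

Apply the sub-Gaussian tail bound to $\sum_sc_s\eta_s$, and Cauchy–Schwarz to the other terms. Since $3\rho\sqrt T\le1$, except with probability $2/(8K_*T^4)$ we have

$$|\langle x,e_j\rangle|\le\sqrt{x^\top C_jx}\,\Big(\sqrt\lambda+1+\sqrt{2\log(8K_*T^4)}\Big).$$

Take a union bound over at most $T$ layers, $2T$ indices $j$, and $2TK_*$ vectors, namely the rounded actions and the standard basis. The total failure probability is at most $1/T$. Together with Theorem 1, this proves (5) for the unclipped recursion, including for basis vectors.

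Finally, all realized noises satisfy $|\eta_t|\le T$ except with probability $2Te^{-T^2/2}\le1/T$. On these events, every coordinate of every $\theta_j$ is at most $1+\beta$ in absolute value. Since $d\le T$ and $\beta^2=O(d\log T)$, all coordinates to be transmitted are bounded by a fixed power of $T$. They are multiples of $\rho/d$ or $(\rho/d)^2$, so they fit in one word.

The number $q_s$ is sent through its exponent. That exponent is $O(T)$ in absolute value, because $V\preceq\lambda(1+\delta)^TI$ and $\|\bar x_s\|\ge\rho/d$. Hence rows always fit as well. By induction on $j$, no clipping occurs, and the two recursions agree. ∎

## Appendix D. Regret and Communication Analysis of SANE Algorithm

**Lemma 8.** In layer $\ell$, let $H$ be the number of rows, $J$ the number of exchanges, and $N_\ell$ the number of buffered samples. With $\Lambda_0=d\log(1+T)$,

$$EH\le8p\Lambda_0,\qquad EJ\le10(M+\lambda)\Lambda_0,\qquad EN_\ell\le11\Lambda_0\big(M+\lambda+\beta^2/\varepsilon_\ell^2\big).$$

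*Proof.* Let $\Lambda=\log\det(V_J/\lambda)$. Row sampling is unbiased, so $E\operatorname{tr}V_J\le d\lambda+T$. The AM–GM and Jensen inequalities give $E\Lambda\le\Lambda_0$.

Each row multiplies the determinant by at least $1+\delta/2$. Hence $H\le4\Lambda/\delta=8p\Lambda$.

Let $w_j=\operatorname{tr}(V_{j-1}^{-1}A_j)$. Exchange $j$ produces a row with conditional probability at least $w_j/\delta$, so $E\sum_jw_j\le\delta\,EH\le4\Lambda_0$.

Call exchange $j$ *stale* if $\det V_{j-1}>2\det V^m$, where $V^m$ is the agent's old copy. Such an exchange more than doubles the determinant of that agent's copy, so there are at most $M\Lambda/\log2$ of them. In any other exchange, $V^m\preceq V_{j-1}$ and the determinant ratio is at most two. This forces $V_{j-1}\preceq2V^m$, and so $w_j\ge\alpha/2$. Therefore
$$EJ\le M\Lambda_0/\log2+8\Lambda_0/\alpha\le10(M+\lambda)\Lambda_0.$$

Each buffered sample has $\|\bar x\|^2_{(V^m)^{-1}}>\varepsilon_\ell^2/\beta^2$, and $V^m$ does not change while the buffer fills. A buffer thus holds at most $1+\alpha\beta^2/\varepsilon_\ell^2$ samples. There are at most $J+M$ buffers, counting those that are never sent. This gives the last bound. ∎

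### D.1 Proof of Theorem 3

*Communication.* Apart from rows, an exchange costs $O(d\log T)$ bits. Each row costs $O(d\log T)$ bits and crosses each link at most once. By Lemma 8, the expected cost of a layer is
$$O(d\log T)\,(EJ+M\,EH)=O(Md^2\log^3T).$$
There are $O(\log T)$ layers.

*Regret.* Work on the event of Proposition 2. If layer $\ell$ reaches its elimination step, then every $x\in D$ satisfies
$$|\langle\bar x,\bar\theta^m\rangle-\langle x,\theta_*\rangle|\le\varepsilon_\ell+2\rho\le2\varepsilon_\ell.$$
So an optimal action survives, and every survivor has gap at most $8\varepsilon_\ell$.

A round buffered in layer $\ell$ therefore costs at most $16\varepsilon_\ell$; for $\ell=1$ this is trivial. A round that passes all layers costs at most $8/T$. The complement of the event contributes at most $6$ in expectation. For every $\varepsilon\ge1/T$, Lemma 8 now gives

$$R(\mathrm{SANE})\le6+16\varepsilon T+16\sum_{\ell:\,\varepsilon_\ell>\varepsilon}\varepsilon_\ell\,EN_\ell\le6+16\varepsilon T+176\Lambda_0\Big(M+\lambda+\frac{2\beta^2}\varepsilon\Big).$$

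Take $\varepsilon=\beta\sqrt{\Lambda_0/T}$ and use $\beta^2=O(\log(K_*T))$. ∎

## Appendix E. Analysis of the Lower Bound

### E.1 The Hard Instances

Define the scales $\sigma_s=d^2(2/3)^{s-1}$. Let $S=O(\log d)$ be the last index with $\sigma_S\ge1$. Set

$$n=\lfloor d/2\rfloor,\qquad k=\Big\lfloor\frac n{100\,r\log_2(n+1)}\Big\rfloor,\qquad N=\Big\lfloor\frac T{Mk}\Big\rfloor,$$

$$\gamma=\frac1{240S},\qquad\Delta=\frac\gamma{\sqrt N},\qquad Q=\frac n{16S}.$$

For small $c$ we have $k\ge1$. There are $k$ phases. In each phase the agents act in round-robin order, $N$ times each. Any remaining rounds have action set $\{0\}$.

Draw the following uniformly and independently:

- a matrix $G\in\{0,1\}^{n\times k}$, with columns $G_1,\dots,G_k$;
- a vector $b\in\{0,1\}^k$;
- a vector $u_{mij}\in\{0,1\}^n$ for each triple $(m,i,j)\in[M]\times[k]\times[r]$.

Put $a_{mij}=\sum_{l\le i}b_l\langle u_{mij},G_l\rangle$, which is an integer in $[0,d^2]$.

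For the instance at scale $s$, draw independent $\zeta_{mij}$ uniformly from $[-1,1]$. Define the *thresholds* $\tau_{mij}=a_{mij}+\sigma_s\zeta_{mij}$ and the vectors

$$v_{mij}=\frac1{rd^{3/2}}\Big(u_{mij},\ \big(-\mathbf 1_{l>i}\langle u_{mij},G_l\rangle\big)_{l\le k},\ -\frac{\tau_{mij}}d\Big),\qquad\theta_*=\frac{r\Delta d^{3/2}}{\sigma_s}\,(Gb,\ b,\ d).$$

Pad them with zeros to dimension $d$. Throughout phase $i$, agent $m$ has the action set
$$\Big\{\sum_j\omega_jv_{mij}:\ \omega\in\{\pm1\}^r\Big\}.$$
If an action has several representations, fix one.

For large $d$, both vectors in parentheses have norm at most $d^{3/2}$, since $|\tau_{mij}|\le2d^2$. Hence all actions lie in the unit ball. Also $N\ge d^8/(2k)\ge r^2d^6$, so $\|\theta_*\|\le r\Delta d^3\le1$. Thus Assumption 1 holds. A direct calculation gives

$$\langle v_{mij},\theta_*\rangle=\Delta\,(a_{mij}-\tau_{mij})/\sigma_s=-\Delta\zeta_{mij}. \tag{8}$$

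In particular, **the action sets and rewards before phase $i$ do not depend on $b_i,\dots,b_k$.**

### E.2 Proof of Theorem 4

Run one copy of $\mathcal A$ at each scale. The copies share $G$, $b$ and all vectors $u_{mij}$. They have independent variables $\zeta$, noises and random strings.

Let $\Pi^s_{mi}$ be the transcript of link $m$ during phase $i$ of copy $s$. Record each transmitted bit together with its round, its stage, its sender, whether it starts a message, and a continuation flag. This is a prefix-free encoding of length $|\Pi^s_{mi}|=1+h\cdot(\text{bits sent})$, where $h=\lceil\log_2T\rceil+5$. For each $s$, the average of $E|\Pi^s_{mi}|$ over $(m,i)$ is at most
$$\mu:=1+\frac{hB(\mathcal A)}{Mk}.$$

For small $c$ and large $d_0$, the assumed bound on $B(\mathcal A)$ gives $\mu\le\gamma Q/2$. Suppose, for a contradiction, that

$$R(\mathcal A)\le\gamma^3Mkr\sqrt N. \tag{9}$$

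The right side is $\Omega(\sqrt{rMdT}/\log^{3.5}d)$, so refuting (9) proves the theorem. Below, "on average" refers to a uniformly random triple $(m,i,j)$.

**Step 1: low regret gives reliable comparisons.** In copy $s$, pick uniformly one of the $N$ rounds of agent $m$ in phase $i$. Read the sign $\omega_j$ of its action as a guess of $\operatorname{sign}(a_{mij}-\tau_{mij})$. Let $e^s_{mij}$ be the probability that the guess is wrong.

By (8), each wrong sign costs $2\Delta|\zeta_{mij}|$. Since $|\zeta_{mij}|$ is uniform on $[0,1]$, its integral over any event of probability $e$ is at least $e^2/2$. Hence
$$R(\mathcal A)\ge\Delta N\sum_{m,i,j}(e^s_{mij})^2.$$
By (9) and Jensen's inequality, $e^s_{mij}\le\gamma$ on average.

Say that copy $s$ *fails* at $(m,i,j)$ if the guess is wrong or $|\Pi^s_{mi}|>Q$. By Markov's inequality, the failure probability is on average at most $\gamma+\mu/Q\le3\gamma/2$.

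Define the *blind run* for this triple by omitting the term $-\Delta\omega_j\zeta_{mij}$ from agent $m$'s rewards in phase $i$. This shifts $N$ unit-variance Gaussian observations by at most $\Delta$ each. Given the instance, the Kullback–Leibler divergence between the two runs is at most $N\Delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\gamma/2$. The failure probability $f^s_{mij}$ of the blind run is therefore at most $2\gamma$ on average.

**Step 2: the comparisons determine $a_{mij}$.** Fix a triple, and write $a=a_{mij}$ and $u=u_{mij}$. Start with the interval $I_1=[0,d^2]$. For $s=1,\dots,S$, do the following.

- Draw $\tau$ uniformly from the middle third of $I_s$.
- Execute phase $i$ of blind copy $s$, with $\tau$ in place of $\tau_{mij}$.
- Let $I_{s+1}$ be the upper two thirds of $I_s$ if the guess is $+1$, and the lower two thirds otherwise.

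The interval $I_s$ has length $\sigma_s$. If no copy fails, then $a\in I_{S+1}$. Since $\sigma_{S+1}<1$, this identifies the integer $a$.

Let $W$ contain all the randomness except the search coins and the $S$ variables $\zeta_{mij}$ of this triple. Given $W$, the failure of blind copy $s$ is a function of the value of $(\tau-a)/\sigma_s$ supplied to it. In Step 1 this value had density $1/2$ on $[-1,1]$.

Now condition on $W$ and on the earlier search coins, and suppose that no earlier copy has failed. Then $a\in I_s$, so the supplied value lies in $[-1,1]$ and has density at most $3$. The probability that the first failure occurs at $s$ is thus at most $6f^s_{mij}$. The search fails with probability at most $6\sum_sf^s_{mij}$.

**Step 3: run phase $i$ for both values of $b_i$.** The state of each copy at the start of phase $i$ does not depend on $b_i$. From that state, perform the search twice, once with $b_i=0$ and once with $b_i=1$.

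Since $b_i$ is an independent fair bit, the two failure probabilities sum to at most $12\sum_sf^s_{mij}$. On average, this is at most $24S\gamma=1/10$.

Output the parity of the difference of the two recovered integers, or an arbitrary bit if an integer is missing. The two true values of $a$ differ by $\langle u,G_i\rangle$. Therefore, on average,

$$P\big(\text{all }2S\text{ transcripts have length}\le Q,\ \text{and the output is }\langle u,G_i\rangle\bmod2\big)\ge\frac9{10}. \tag{10}$$

**Step 4: this is a two-party computation.** Let $Z_{mij}$ consist of:

- the columns $G_{>i}$ and the bits $b_{<i}$;
- the shared random strings, the search coins, the rounds chosen for guessing, and agent $m$'s noise variables;
- for each $(i',j')\ne(i,j)$ with $i'\le i$, the vector $u_{mi'j'}$, its inner products with all columns of $G$, and the variables $\zeta_{mi'j'}$ of all copies;
- the transcripts $\Pi^s_{mi'}$ for all $s$ and all $i'<i$.

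Let $X$ consist of $G$ and the other agents' vectors $u$, variables $\zeta$, and noises. The vector $u=u_{mij}$ is independent of $(X,Z_{mij})$.

In every copy, $Z_{mij}$ determines agent $m$'s history before phase $i$. Together with $u$ and the current search threshold, it also determines the agent's action set and blind rewards in phase $i$, for either value of $b_i$. So one party, knowing $(Z_{mij},u)$, can play agent $m$, conduct both searches, and compute the output. A second party, knowing $(Z_{mij},X)$, can play the server and all other agents. The two interact only through link $m$.

Given $Z_{mij}$, a list of $2S$ transcripts and an output bit occurs exactly when each party's input is consistent with that list. It therefore occurs on a product set of pairs $(X,u)$, and different lists give disjoint sets. By prefix-freeness, there are at most $2\cdot2^{2SQ}=2^{1+n/8}$ lists in which every transcript has length at most $Q$.

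By Lemma 7, the probability in (10) is at most

$$\frac12+2^{-n/8}+\frac{2\,(I(G_i;Z_{mij})+1)}n. \tag{11}$$

**Step 5: the past reveals little about $G_i$.** Fix $m$ and $j$. Let $\Xi$ contain $b$, all random strings and auxiliary coins, and all of agent $m$'s vectors $u$, variables $\zeta$, and noises. Then $\Xi$ is independent of $G$.

Let $\Gamma$ contain the $rk^2$ integers $\langle u_{mi'j'},G_l\rangle\in\{0,\dots,n\}$ and all transcripts of link $m$ in the unmodified runs. Each $Z_{mij}$ is a function of $(\Xi,\Gamma,G_{>i})$. The columns of $G$ are independent, so the chain rule gives

$$\sum_{i=1}^kI(G_i;Z_{mij})\le\sum_{i=1}^kI(G_i;\Gamma\mid\Xi,G_{>i})=I(G;\Gamma\mid\Xi)\le rk^2\log_2(n+1)+\sum_{s,i}E|\Pi^s_{mi}|.$$

The last step bounds the entropy of each transcript by its expected code length. On average, therefore,
$$I(G_i;Z_{mij})\le rk\log_2(n+1)+S\mu\le n/50.$$

The average of (11) is then at most $0.54+2^{-n/8}+2/n$. For large $d$ this contradicts (10). ∎

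### E.3 Proof of Corollary 5

Since $T\ge M^2d$, Theorem 3 gives regret $O(\sqrt{\kappa dT}\log^2T)$. This meets the target once $d$, and hence $T$, is large. The upper bound follows, and it is attained by an asynchronous protocol.

For the lower bound, take $r=\lceil\kappa\log^{2a+9}T/M\rceil$. The assumption on $M$ gives $r\le\lceil\kappa/\log^2T\rceil$, so $r$ is admissible in Theorem 4 for large $d$. The regret bound in that theorem is then at least $c\sqrt{\kappa dT}\log^{a+1/2}T$, which exceeds the target. Every protocol that meets the target therefore has

$$B(\mathcal A)>\frac{cMd^2}{r\log^4T}=\tilde\Omega\big(Md^2\min\{1,M/\kappa\}\big).\qquad∎$$

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
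- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.
- J. A. Chekan, C. Langbort. Any-time regret-guaranteed algorithm for control of linear quadratic systems. arXiv, 2024.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- L. Fan, R. Zhou, C. Tian, C. Shen. Federated linear bandits with finite adversarial actions. NeurIPS, 2023.
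- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.
- J. Hespanha, A. S. Morse. Stability of switched systems with average dwell-time. CDC, 1999.
- C. Li, H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. AISTATS, 2022.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- E. Lieb, W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. Studies in Mathematical Physics, 1976.
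- S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. ICML, 2023.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.
- H. Yang, H. Xie, X. Liu, D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.
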